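# Repeated Cone Embedding: The Exact Distortion Exponent for Ultrametrics and a √3 Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cone embedding, introduced by Takehara and Kobayashi, represents a hierarchy by attaching one height to each point of a given embedding. The step can be repeated. We study the worst-case distortion achievable with $k$ heights over $\mathbb R^d$, when all coordinates and cone parameters may be chosen freely. 1) For $n$-point ultrametrics it is $n^{1/\nu}$ up to absolute constants, where $\nu=d+k+\lfloor k^2/4\rfloor$. Hence, for fixed $d$, a sufficiently large constant distortion takes $\Theta(\sqrt{\log n})$ heights, against $\Theta(\log n)$ Euclidean coordinates. 2) Weighted trees with $n$ leaves obey the same upper bound at the cost of one more height and a factor $O(d+k)$. 3) Taking a cone never raises the Hilbert distortion of a space above the larger of its previous value and $\sqrt3$, and $\sqrt3$ is the least constant with this property. Thus no number of heights over a Euclidean space embeds all trees with bounded distortion.

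---

Hierarchies are difficult to place in a Euclidean space of low dimension, and this has led to methods such as Poincaré embedding [Nickel and Kiela, 2017]. Takehara and Kobayashi [2021] proposed a lighter method. They pass from an original space to its metric cone and read the one new coordinate, the height, as a level in the hierarchy. They study the identifiability of the heights, and they argue that the cone suits trees because it is more negatively curved than the original space.

They also observe that a metric cone is again a length metric space. Their method therefore accepts its own output as input, which suggests improving it by adding several heights. This raises two questions.

The first question is how much a height is worth in comparison with a Euclidean coordinate. We answer it exactly for ultrametrics, the metrics produced by hierarchical clustering. In terms of worst-case distortion, a single height is worth one Euclidean coordinate, but $k$ heights are worth $k+\lfloor k^2/4\rfloor$. For weighted trees we find the exact exponent when $k=1$, and otherwise we locate it to within one height.

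The second question is whether repeated cones, each adding negative curvature, approach the performance of hyperbolic space on trees. They do not. Every repeated cone over a Euclidean space embeds in Hilbert space with distortion $\sqrt3$, so repetition saves dimensions but gains at most this factor over Euclidean embedding of unrestricted dimension.

Our lower bounds hold for every embedding, including those with a frozen pretrained part. Our upper bounds choose the Euclidean coordinates together with the heights.

Section 1 reviews earlier work. Section 2 defines the spaces and states the theorems, Section 3 illustrates them, and Section 4 lists what remains open. The proofs are in the appendices.

## 1 Related Work

### 1.1 Euclidean Models

Every $n$-point ultrametric embeds with constant distortion in $O(\log n)$ dimensions [Bartal et al., 2004], and in $\mathbb R^d$ with distortion $d^{O(1)}n^{1/d}$ [Bădoiu et al., 2006]. For fixed $d\ge2$, a weighted tree with $n$ leaves embeds in $\mathbb R^d$ with distortion $O(n^{1/(d-1)})$ [Gupta, 2000]. These are the closest earlier results. Claims 7 and 8 below are variants of these constructions, proved in the forms we need. Unlike a Euclidean space, a repeated cone lets us use such a construction on many nested subspaces at once.

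### 1.2 Hyperbolic Models

Every finite weighted tree embeds in the hyperbolic plane with distortion arbitrarily close to one [Sarkar, 2011]. In Hilbert space, the complete binary tree on $n$ vertices requires distortion $\Omega(\sqrt{\log\log n})$ [Bourgain, 1986], and this order suffices for all $n$-vertex trees [Matoušek, 1999]. We show that repeated cones over Euclidean spaces share the Hilbert obstruction.

### 1.3 Metric Cone Models

Kobayashi and Wynn [2020] used cones to adjust the curvature of a data space. Neither they nor Takehara and Kobayashi [2021] give distortion bounds for hierarchies. Mendel and Naor [2015] studied the Lipschitz structure of cones and proved that the cone over $L_1$ embeds bi-Lipschitzly in $L_1$. An estimate that loses a constant factor per cone loses a factor exponential in $k$ under repetition. Our estimates avoid this loss.

Appendix E uses two known devices. One is the Gaussian kernel [Schoenberg, 1938], applied to truncated metrics by Mendel and Naor [2004]. The other is averaging with an invariant mean [Aharoni et al., 1985].

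## 2 Methods

A map $f$ between metric spaces has *distortion at most $D$* if, for some $s>0$, it multiplies every distance by a factor in $[s,sD]$. We write $c_2(Z)$ for the infimal distortion of $Z$ in a Hilbert space.

### 2.1 Repeated Metric Cone

For a metric space $Z$, let $C(Z)$ be $[0,\infty)\times Z$, with $\{0\}\times Z$ collapsed to an apex, and with

$$
\operatorname{dist}((s,x),(t,y))^2=(s-t)^2+st\,\chi(d_Z(x,y))^2,\qquad \chi(\theta)=2\sin\frac{\min(\theta,\pi)}2. \tag{1}
$$

For $d\ge1$ put

$$
X_{d,0}=\mathbb R^d,\qquad X_{d,k}=C(X_{d,k-1}),\qquad \nu(d,k)=d+k+\lfloor k^2/4\rfloor .
$$

The cone of Takehara and Kobayashi with parameter $\beta$ is the ball of radius $\beta$ about the apex of $C(\frac\pi\beta Z)$. Each $X_{d,k}$ has dilations of every ratio. By induction, $k$ repetitions of their construction over $\mathbb R^d$, with any parameters, give a subspace of $X_{d,k}$.

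Conversely, every finite subset of $X_{d,k}$ lies isometrically in such a space. To see this, take the last parameter $\beta$ larger than all outer heights, and apply induction to the set of directions dilated by $\beta/\pi$. Working in $X_{d,k}$ therefore amounts to optimizing all the parameters.

### 2.2 Distortion of Hierarchical Clusterings

**Theorem 1.** *Let $d\ge1$, $k\ge0$, $n\ge2$ and $\nu=\nu(d,k)$.*

*(a) Every $n$-point ultrametric embeds in $X_{d,k}$ with distortion at most $2^{16}n^{1/\nu}$.*

*(b) Some ultrametric with at most $n$ points requires distortion at least $n^{1/\nu}/300$ in $X_{d,k}$.*

*(c) For fixed $d$ and fixed $D\ge2^{17}$, the least $k$ for which all $n$-point ultrametrics embed with distortion at most $D$ is $\Theta(\sqrt{\log n})$.*

Part (c) follows because the constants in (a) and (b) do not depend on $k$. By (a), it suffices that $\nu\ge\log_2n$. By (b), it is necessary that $\nu\ge\log n/\log(300D)$.

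### 2.3 Distortion of Weighted Trees

Here all vertices of a finite tree are embedded, with the shortest-path metric given by positive edge lengths.

**Theorem 2.** *Let $d,k\ge1$ and $n\ge2$.*

*(a) Every weighted tree with at most $n$ leaves embeds in $X_{d,k}$ with distortion at most $4000(d+k)\,n^{1/\nu(d,k-1)}$.*

*(b) Some weighted tree with at most $n$ leaves requires distortion at least $n^{1/(\nu(d,k)-1)}/600$ in $X_{d,k}$.*

For $k=1$ both exponents equal $1/d$. Thus, for fixed $d$, a single cone has no better worst-case order than Gupta's embedding in $\mathbb R^{d+1}$. For fixed $d$ and growing $k$, both exponents are $(4+o(1))/k^2$. In particular, $O(\sqrt{\log n})$ heights give distortion $O(\sqrt{\log n})$. With that many Euclidean coordinates, a volume argument forces distortion $2^{\Omega(\sqrt{\log n})}$ even for a star.

### 2.4 Comparison with Hilbert Space

**Theorem 3.**

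*(a) Every metric space $Z$ satisfies $c_2(C(Z))\le\max\{\sqrt3,\,c_2(Z)\}$. In particular, $c_2(X_{d,k})\le\sqrt3$ for all $d$ and $k$.*

*(b) For every $K\in[1,\sqrt3)$ there is a finite-dimensional normed space $Z$ with $c_2(Z)\le K<c_2(C(Z))$.*

By (a) and Bourgain's theorem, the complete binary tree on $n$ vertices requires distortion $\Omega(\sqrt{\log\log n})$ in $X_{d,k}$, uniformly in $d$ and $k$. By Matoušek's theorem, this order is attained when $d$ is unrestricted. Part (b) shows that $\sqrt3$ cannot be lowered in the inequality for general $Z$.

## 3 Examples

Setting a height to zero makes all coordinates inside it irrelevant, and so defines a subspace of lower dimension. Around such a subspace, the next two coordinates are polar coordinates on a sector of infinite angle. Arbitrarily many well-separated cells can therefore be attached at one point.

For example, the three-dimensional space $X_{1,2}$ contains a ray on which the inner height vanishes. With distortion of order $R$, we can place $R$ large clusters along this ray. Each of their subclusters with at most $R^3$ points receives its own three-dimensional cell. The space thus holds ultrametrics with $R^4$ points, as $\mathbb R^4$ does.

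In general the useful subspaces have dimensions $d+k,\ k-1,\ k-3,\dots$, and these add up to $\nu$. The table gives the values for $d=10$. It compares exponents and is not an experiment.

| Heights $k$ | 0 | 1 | 2 | 3 | 4 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| Coordinates $d+k$ | 10 | 11 | 12 | 13 | 14 | 20 | 30 |
| Equivalent Euclidean dimension $\nu$ | 10 | 11 | 13 | 15 | 18 | 45 | 130 |

## 4 Discussion and Future Works

Repeating cone embedding gives a quadratic saving in dimension for hierarchies, and no larger saving is possible in the worst case. Three questions are not settled here: 1) the exact exponent in Theorem 2 for $k\ge2$, 2) whether $\sup_{d,k}c_2(X_{d,k})$ equals $\sqrt3$, since Theorem 3(b) uses a non-Euclidean original space, and 3) whether gradient training finds embeddings as good as ours. We have not optimized the constants in Theorems 1 and 2, and we make no claim about ranking scores on particular data sets.

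## Appendix A. Derivation of local charts for a repeated cone

Let $X=X_{d,k}$ and $N=d+k$. Write a point as $x=(u_1,\dots,u_N)$, where $u_1,\dots,u_k\ge0$ are the heights, outermost first, and $z=(u_{k+1},\dots,u_N)\in\mathbb R^d$. Coordinates after a zero height are set to zero. Put

$$w_0=1,\qquad w_l=u_1\cdots u_l\quad(l\le k),\qquad g_l=w_{\min(l-1,k)}\quad(l\le N).$$

Primes refer to a second point $x'$.

**Claim 4.** *Let $Q=\sum_{l=1}^Ng_lg_l'(u_l-u_l')^2$. Then $\operatorname{dist}(x,x')^2\le Q$. If $w_kw_k'>0$ and $S=\sum_{l=1}^k1/(w_lw_l')$, then*

$$\operatorname{dist}(x,x')^2\ge \frac{Q}{1+QS/4}.$$

**Proof.** Use induction on $k$, the case $k=0$ being an equality. Let $\bar Q,\bar S$ be the quantities obtained after deleting the first coordinates. Put $a=(u_1-u_1')^2$ and $b=u_1u_1'$. Then $Q=a+b\bar Q$ and $S=(1+\bar S)/b$. The upper bound follows from $\chi(\theta)\le\theta$.

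For $c\ge0$, the function $f_c(q)=q/(1+cq)$ is increasing and 1-Lipschitz on $[0,\infty)$. It satisfies $f_c\circ f_{c'}=f_{c+c'}$ and $bf_c(q)=f_{c/b}(bq)$. Moreover $\chi(\theta)^2\ge f_{1/4}(\theta^2)$: for $\theta<\pi$ this is $\tan(\theta/2)\ge\theta/2$, and otherwise the left side is 4. Therefore

$$\operatorname{dist}(x,x')^2\ge a+bf_{(1+\bar S)/4}(\bar Q)=a+f_{S/4}(b\bar Q)\ge f_{S/4}(Q).\qquad\square$$

For $0\le j\le N$, let $Y_j$ consist of the points whose coordinates after the $j$th vanish. The projection $\pi_j:X\to Y_j$ that keeps the first $j$ coordinates is 1-Lipschitz, by induction using (1) and the monotonicity of $\chi$.

For $1\le j\le k$, the space $Y_j$ is a subspace of $X_{1,j-1}$, with $u_j$ as Euclidean coordinate. For $j>k$ it is $X_{j-k,k}$. Thus Claim 4 holds in $Y_j$ with $S$ summed only up to $\kappa(j)=\min(j-1,k)$.

Define

$$\sigma_l(p)=\Big(\sum_{s=1}^lw_s(p)^{-2}\Big)^{-1/2},$$

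with $\sigma_0=\infty$, and with $\sigma_l(p)=0$ if $w_l(p)=0$. This is nonincreasing in $l$. The *chart* of $Y_j$ at $p\in Y_j$ is

$$\Phi_p(x)=\big(g_l(p)\,(u_l(x)-u_l(p))\big)_{l\le j}\in\mathbb R^j .$$

**Claim 5.** *In (a)–(c), let $j\ge1$, let $p,x,x'\in Y_j$, and let $r$ be a real number with $0<r\le\sigma_{\kappa(j)}(p)$.*

*(a) Suppose $l\le\min(j,k)$, $\sigma_l(p)>0$, and the first $l$ entries of $\Phi_p(x)$ have norm $E\le\sigma_l(p)/2$. Then $w_l(x)/w_l(p)$ lies in $[\frac12,2]$ and differs from 1 by at most $2E/\sigma_l(p)$.*

*(b) If $|\Phi_p(x)|,|\Phi_p(x')|\le r/2$ and $E=|\Phi_p(x)-\Phi_p(x')|$, then $E/3\le\operatorname{dist}(x,x')\le2E$.*

*(c) If $\operatorname{dist}(p,x)\le r/4$, then $|\Phi_p(x)|\le2\operatorname{dist}(p,x)$.*

*(d) For every $p\in X$ and $1\le l\le k$, we have $\operatorname{dist}(p,Y_{l-1})\le\sqrt3\,\sigma_l(p)$.*

**Proof.** (a) With $y=\Phi_p(x)$, the ratio is $\prod_{s\le l}(1+y_s/w_s(p))$. Cauchy–Schwarz gives $\sum_{s\le l}|y_s|/w_s(p)\le\epsilon:=E/\sigma_l(p)\le\frac12$. The product therefore lies in $[1-\epsilon,e^\epsilon]\subset[1-\epsilon,1+2\epsilon]$.

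(b) By (a), $E^2/4\le Q\le4E^2$ and $S\le4/r^2$. Claim 4 gives the upper bound. Since $E\le r$, it also gives $\operatorname{dist}(x,x')^{-2}\le4E^{-2}+r^{-2}\le5E^{-2}$ when $E>0$.

(c) Let $\delta=\operatorname{dist}(p,x)$, and let $E_l$ be the norm of the first $l$ entries of $\Phi_p(x)$. Suppose $E_{l-1}\le2\delta\le r/2$, which holds for $l=1$. By (a), the points $\pi_lp,\pi_lx\in Y_l$ have $Q\ge E_l^2/2$ and $S\le2/r^2$. If $E_l>0$, Claim 4 gives

$$\delta^{-2}\le2E_l^{-2}+\tfrac12r^{-2}\le2E_l^{-2}+\tfrac1{32}\delta^{-2}.$$

Hence $E_l\le2\delta$. Continue up to $l=j$.

(d) We find a point of $Y_{l-1}$ within the stated distance by induction on $l$. The cases $l=1$ and $w_l(p)=0$ are immediate. Otherwise write $p=(u_1,\bar p)$, and choose $\bar y\in Y_{l-2}\subset X_{d,k-1}$ at distance $\theta\le\sqrt3\,\sigma_{l-1}(\bar p)$ from $\bar p$. The ray over $\bar y$ lies in $Y_{l-1}$ and contains a point at distance $\delta=u_1\sin\min(\theta,\pi/2)$ from $p$.

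We have $\csc^2\min(\theta,\pi/2)\ge\theta^{-2}+\frac13$. For $\theta\le\pi/2$ this follows from the Laurent series of $\csc^2$, whose coefficients are nonnegative, and for larger $\theta$ it follows by monotonicity. Thus

$$\delta^{-2}\ge\tfrac13u_1^{-2}\big(\sigma_{l-1}(\bar p)^{-2}+1\big)=\tfrac13\sigma_l(p)^{-2}.\qquad\square$$

From now on let $m=\lceil k/2\rceil$ and

$$j_i=k+1-2(m-i)\quad(0\le i<m),\qquad j_m=N,\qquad F_i=Y_{j_i},\qquad F_{-1}=\emptyset .$$

Then $F_m=X$ and

$$j_0+\dots+j_m=\nu(d,k),\qquad \kappa(j_i)=j_{i-1}+1\quad(i\ge1). \tag{2}$$

The space $F_0$ is a point if $k$ is odd, a ray if $k\ge2$ is even, and $\mathbb R^d$ if $k=0$.

**Claim 6.** *For $p\in F_i$, the closed ball in $F_i$ about $p$ of radius $\operatorname{dist}(p,F_{i-1})/7$ has a map to $\mathbb R^{j_i}$ that multiplies every distance by a factor in $[1,6]$.*

**Proof.** This is clear if $i=0$ or if the radius is zero. Otherwise take $r=\sigma_{j_{i-1}+1}(p)$. By Claim 5(d), the radius is at most $\sqrt3r/7<r/4$. By (2) and Claim 5(b),(c), the map $2\Phi_p$ works. $\square$

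## Appendix B. Derivation of the lower bounds

**Proof of Theorem 1(b).** Let $D\ge1$ be an integer and $\lambda=1/(128D)$. Build a rooted tree in which each node of level $i=0,\dots,m$ has $(73D)^{j_i}+1$ children, joined to it by edges of length $\lambda^i/2$. All leaves have the same depth, so they form an ultrametric. Since $m+1\le\nu$, there are at most $(146D)^\nu$ leaves. The subtree of a level-$i$ node has diameter at most $2\lambda^i$, and leaves under different children are at least $\lambda^i$ apart.

Suppose that $f$ embeds the leaves with distortion at most $D$. After a dilation, it multiplies distances by factors in $[1,D]$. Call a level-$i$ node *free* if every point of the domain in its subtree is mapped at distance at least $30D\lambda^i$ from $F_{i-1}$. The root is free.

Take a free node of level $i$, and choose a leaf $x_c$ under each child $c$. We show that

$$\operatorname{dist}(f(x_c),F_i)\ge\lambda^i/4\quad\text{for some }c. \tag{3}$$

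If not, choose $p_c\in F_i$ within $\lambda^i/4$ of each $f(x_c)$. The mutual distances of the $p_c$ lie in $[\lambda^i/2,\,3D\lambda^i]$, and each $p_c$ is at least $29D\lambda^i$ from $F_{i-1}$. Claim 6 maps them to a $\lambda^i/2$-separated subset of a ball of radius $18D\lambda^i$ in $\mathbb R^{j_i}$. By volume, such a set has at most $(72D+1)^{j_i}$ elements. This is fewer than the number of children, which proves (3).

If $i<m$, the child in (3) is free, because $\lambda^i/4-2D\lambda^{i+1}=30D\lambda^{i+1}$. Hence there is a free node of level $m$. There (3) is impossible, since $F_m=X$.

Now take $D=\lfloor n^{1/\nu}/146\rfloor$. If this is zero the assertion is trivial, and otherwise $D\ge n^{1/\nu}/292$. $\square$

**Proof of Theorem 2(b).** Now $N\ge2$. Use the same tree, but give each level-$m$ node only $(73D)^{N-1}+1$ children. Put $D'=6D$ and subdivide each last edge into $D'^2$ equal parts. There are at most $2^{m+1}(73D)^{\nu-1}\le(292D)^{\nu-1}$ leaves.

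Suppose all vertices embed with distortion at most $D$. The preceding argument, applied at the levels below $m$, gives a free node $v$ of level $m$. By Claim 6, its subtree maps to $\mathbb R^N$ with all distances multiplied by factors in $[1,D']$. Normalize so that $v$ maps to 0 and its legs have length 1.

On each leg take the first vertex whose image has norm at least 1. This vertex is at least $1/D'$ from $v$, and its image has norm at most $1+1/D'$. The open balls of radius $1/D'$ about these images are therefore disjoint, and they lie in the shell between the radii $1-1/D'$ and $1+2/D'$. So the number of legs is at most

$$(D'+2)^N-(D'-1)^N\le3N(8D)^{N-1}\le(48D)^{N-1},$$

a contradiction. Take $D=\lfloor n^{1/(\nu-1)}/292\rfloor$ and conclude as before. $\square$

## Appendix C. Embedding of ultrametrics

Round all nonzero distances up to powers of 256, which costs a factor 256. The result is represented by a rooted tree with labels $\Delta_s$. Leaves have label 0, a child $c$ of $s$ has $\Delta_c\le\Delta_s/256$, and leaves $x,x'$ are at distance $\Delta_{x\wedge x'}$, where $\wedge$ denotes the lowest common ancestor. Put

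$$R=n^{1/\nu},\qquad M_i=R^{j_i+\dots+j_m}.$$

**Claim 7.** *Let $P$ be a connected subtree with top node $v$ and at most $R^j$ nodes that are childless in $P$. There are points $y_s\in\mathbb R^j$ for $s\in P$, with $y_v=0$, such that*

- *$|y_s-y_{s'}|\le3R\Delta_s$ if $s'$ is below $s$;*
- *$|y_s-y_{s'}|\ge\Delta_{s\wedge s'}$ if $s$ and $s'$ are incomparable.*

**Proof.** If $j=0$, then $P$ is a downward path and there is nothing to prove. Otherwise let $\ell_s\le R^j$ count the childless nodes of $P$ at or below $s$. Working upward, we place the subtree of $s$ within $3\Delta_s\ell_s^{1/j}$ of $y_s$.

Order the children $c$ of $s$ by nonincreasing $r_c=\Delta_s\ell_c^{1/j}$. In this order, choose $y_c$ within $2\Delta_s\ell_s^{1/j}$ of $y_s$ and at least $2r_{c'}$ from every earlier $y_{c'}$. This is possible by volume, because the earlier $\ell_{c'}$ sum to less than $\ell_s$.

Translate the placement of the subtree of $c$ to $y_c$. It lies within $3\Delta_c\ell_c^{1/j}\le r_c/2$ of $y_c$. So the required radius is respected, and points under different children are at least $\Delta_s$ apart. $\square$

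**Proof of Theorem 1(a).** For $p\in F_i$ put $\rho_i(p)=\sigma_{\min(j_i,k)}(p)$. We prove the following statement by downward induction on $i$.

> If $v$ has at most $M_i$ leaves, $p\in F_i$ and $\rho_i(p)\ge6R\Delta_v$, then there is a map $f$ from the leaves of $v$ into the ball of radius $8R\Delta_v$ about $p$ in $X$ with
> $$\Delta_{x\wedge x'}/16\le\operatorname{dist}(f(x),f(x'))\le16R\Delta_{x\wedge x'}.$$

Since $M_0=n$ and $\rho_0$ is infinite or unbounded on $F_0$, the case $i=0$ gives total distortion $256\cdot256R$, as required.

If $v$ is a leaf, send it to $p$. Suppose it is not. For $y\in\mathbb R^{j_i}$ with $|y|\le3R\Delta_v$, let $p\oplus y$ be the point of $F_i$ whose image under $\Phi_p$ is $y$. It exists because its heights $u_l(p)(1+y_l/w_l(p))$, for $l\le\min(j_i,k)$, are positive. Claim 5(a),(b) gives

$$\rho_i(p\oplus y)\ge3R\Delta_v,\qquad \tfrac13|y-y'|\le\operatorname{dist}(p\oplus y,p\oplus y')\le2|y-y'|. \tag{4}$$

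These statements are trivial when $j_i=0$.

For $i=m$, apply Claim 7 to the whole subtree of $v$ and set $f(x)=p\oplus y_x$. The bounds follow from (4).

Let $i<m$ and $j=j_i$. Let $P$ consist of $v$ and those descendants that have more than $M_{i+1}$ leaves. It contains no leaf of the original tree, and it has at most $M_i/M_{i+1}=R^j$ childless nodes. Apply Claim 7 and put $p_s=p\oplus y_s$.

Call $c\notin P$ *light* if its parent $s$ is in $P$. Give the light nodes distinct positive integers $a_c$, and put $h_c=R\Delta_s$. Define $q_c\in F_{i+1}$ by taking the first $j$ coordinates of $p_s$, followed by

$$u_{j+1}=h_c/w_j(p_s),\qquad u_{j+2}=a_c,$$

and then zeros. We have $\pi_j(q_c)=p_s$, and $\operatorname{dist}(p_s,q_c)\le h_c$ by Claim 4. Also

$$\rho_{i+1}(q_c)^{-2}\le\rho_i(p_s)^{-2}+2h_c^{-2}\le4h_c^{-2}.$$

For $c'\ne c$, entry $j+2$ of $\Phi_{q_c}(q_{c'})$ has absolute value at least $h_c$. Claim 5(c) with $r=h_c/2$, together with symmetry, therefore gives

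$$\operatorname{dist}(q_c,q_{c'})\ge\max(h_c,h_{c'})/8. \tag{5}$$

A light node $c$ has at most $M_{i+1}$ leaves, and $\rho_{i+1}(q_c)\ge h_c/2\ge6R\Delta_c$. By induction, embed its leaves within $8R\Delta_c\le h_c/32$ of $q_c$. Each leaf of $v$ is at or below exactly one light node, so this defines $f$.

Every leaf under $t\in P$ is mapped within $6R\Delta_t+\frac{33}{32}R\Delta_t\le8R\Delta_t$ of $p_t$. With $t=v$, this gives the required radius.

It remains to consider leaves $x,x'$ under distinct light nodes $c,c'$ with parents $s,s'$. Put $t=x\wedge x'=s\wedge s'$. The preceding estimate gives the upper bound $16R\Delta_t$. By (5),

$$\operatorname{dist}(f(x),f(x'))\ge\operatorname{dist}(q_c,q_{c'})-\frac{h_c+h_{c'}}{32}\ge\frac12\operatorname{dist}(q_c,q_{c'}).$$

If $s,s'$ are comparable or equal, (5) gives $\operatorname{dist}(q_c,q_{c'})\ge\Delta_t/8$. Otherwise the projection $\pi_j$ and (4) give $\operatorname{dist}(q_c,q_{c'})\ge\operatorname{dist}(p_s,p_{s'})\ge\Delta_t/3$. This proves the lower bound. $\square$

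## Appendix D. Embedding of weighted trees

**Claim 8.** *Let $R\ge1$ be an integer, and let a rooted tree have at most $R^j$ leaves. Its edges can be given vectors in $[0,3R]^j$, equal to zero on a prescribed root-to-leaf path, with the following property. For any two downward paths that leave one vertex by different edges, there is a coordinate in which every vector on one path exceeds every vector on the other by at least 1.*

**Proof.** Use induction on $j$. For $j=0$ there are no such pairs of paths. For $j\ge1$, order the tree in the plane with the prescribed leaf first, and number the leaves $0,1,2,\dots$. The leaves under any vertex form an interval. Put $M=R^{j-1}$. Let $\gamma_a$ be the path from the root to leaf $aM$, when that leaf exists, and let $\Gamma$ be the union of these paths.

The leaves under an edge outside $\Gamma$ lie in one gap $(aM,(a+1)M)$. The last vertex of $\Gamma$ above this edge lies on $\gamma_a$ or on $\gamma_{a+1}$. Put the edge in the block $B_a^+$ if that vertex lies on $\gamma_a$, and in $B_{a+1}^-$ otherwise.

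Define the first coordinate to be $3a\pm1$ on $B_a^\pm$. On an edge of $\Gamma$, define it to be $3a$ for the least $a$ such that $\gamma_a$ contains the edge. Each tree $B_a^\pm\cup\gamma_a$ has at most $M$ leaves. Define the other $j-1$ coordinates on it by induction, with $\gamma_a$ prescribed, and set them to zero on $\Gamma$. These definitions agree.

Call the first coordinate of a leaf's edge the value of that leaf. The first coordinate of every edge is the value of some leaf under it.

The values of the leaves are nondecreasing. Otherwise some gap would contain leaves $x'<x$ with $x'$ in $B_{a+1}^-$ and $x$ in $B_a^+$. Their last ancestors in $\Gamma$ would have leaf intervals containing $[x',(a+1)M]$ and $[aM,x]$, respectively. Both would then be ancestors of both leaves, so they would coincide. This contradicts the definition of the blocks.

Now take two downward paths as in the statement. The first coordinates on the left path are at most those on the right path, and all are integers. If equality never occurs, we are done. If it occurs, the common value belongs to two distinct leaves, so it is the value of a block $B_a^\pm$. Both paths then lie in $B_a^\pm\cup\gamma_a$, and induction applies. $\square$

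**Proof of Theorem 2(a).** We shift the index, and embed the tree $T$ in $X_{d,k+1}$ for $k\ge0$ with distortion at most $4000Nn^{1/\nu}$. Here $N$, $\nu$, $j_i$ and $F_i$ refer to $X=X_{d,k}$.

Root $T$, regard its edges as intervals, and write $t(x)$ for the depth of $x$. Put

$$R=\lceil n^{1/\nu}\rceil,\qquad M_i=R^{j_i+\dots+j_m},\qquad H=3R,\qquad\Lambda=10H\sqrt N.$$

We construct a $\Lambda$-Lipschitz map $\varphi:T\to X$ such that

$$\operatorname{dist}(\varphi(x),\varphi(x'))\ge\frac{d_T(x,x')}{32\sqrt N}\qquad\text{whenever }t(x)=t(x'). \tag{6}$$

*Step 1: decomposition.* The *level* of an edge is the largest $i\le m$ such that at most $M_i$ leaves lie under it. Levels do not decrease downward. The only *0-branch* is $T$. For $i\ge1$, an *$i$-branch* consists of a topmost edge of level at least $i$ and everything under it.

The edges of level exactly $i$ in an $i$-branch form its *core*. A nonempty core is a rooted tree with at most $R^{j_i}$ leaves. For $i=m$ this is immediate. For $i<m$, it holds because each last edge of the core has more than $M_{i+1}$ leaves of $T$ under it.

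Apply Claim 8 to every core with $j=j_i$, and append zeros to obtain vectors in $\mathbb R^N$. Let $\Psi(x)$ be their integral along the path from the root to $x$. If $k=0$, then $\varphi=\Psi$ has the required properties and we go to Step 5. Assume $k\ge1$, so that $j_0\in\{0,1\}$.

*Step 2: definition of the map.* Let $t_i(x)$ be the length of the part of the root path of $x$ that has level at least $i$, and put $t_{m+1}=0$. For $1\le i\le m$, let $\eta_i$ be coordinate $j_{i-1}+1$ of $\Psi$, and let $\xi_i$ consist of coordinates $j_{i-1}+2,\dots,j_i$. Thus $\xi_i$ is a scalar for $i<m$, while $\xi_m\in\mathbb R^d$. All entries of $\eta_i$ and $\xi_i$ lie in $[0,Ht_i]$.

Number the $i$-branches by positive integers. When $t_i(x)>0$, let $a_i(x)$ be the number of the $i$-branch that its root path enters. Put

$$h_i=Ht_i+\eta_i\in[Ht_i,2Ht_i],\qquad \alpha_i=2a_i+\frac{\xi_i}{Ht_i}\quad(t_i>0),$$

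where $2a_i$ is added to every entry. Points in different $i$-branches have values of $\alpha_i$ at least 1 apart.

Put $h_0=1$. If $j_0=0$, put $\alpha_0=1$. If $j_0=1$, let $\xi_0$ be the first coordinate of $\Psi$ and put $\alpha_0=H\max_Tt+\xi_0$. Define $\varphi(x)$ by

$$w_{j_i}=h_i\alpha_i\quad(0\le i<m),\qquad w_{j_{i-1}+1}=h_i\quad(1\le i\le m),\qquad z=\alpha_m .$$

At the first $i$ with $h_i=0$, the corresponding coordinate and all later ones are zero. Before that, the coordinates of $\varphi$ are the entries of the $\alpha_i$, which have weight $g_l=h_i$, and the ratios $h_i/(h_{i-1}\alpha_{i-1})$.

For $i\ge1$ and $1\le l\le j_{i-1}+1$ we have $w_l\ge Ht_i$. Hence

$$\sigma_{j_{i-1}+1}(\varphi(x))\ge Ht_i(x)/\sqrt k. \tag{7}$$

*Step 3: Lipschitz bound.* Inside an edge, differentiate with respect to depth. For each $i\ge1$ with $t_i>0$, we have $0\le\dot h_i/h_i\le2/t_i$, and every entry of $\dot\alpha_i$ has absolute value at most $1/t_i$. Also $|\dot\alpha_0|\le H$ and $|\dot\alpha_0|/\alpha_0\le1/t$.

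An entry of $\alpha_i$ therefore has weighted speed $g_l|\dot u_l|\le2H$. Since $t_{i-1}\ge t_i$, a ratio coordinate has weighted speed

$$h_i\left|\frac{\dot h_i}{h_i}-\frac{\dot h_{i-1}}{h_{i-1}}-\frac{\dot\alpha_{i-1}}{\alpha_{i-1}}\right|\le2Ht_i\cdot\frac5{t_i}=10H .$$

By Claim 4, $\varphi$ has speed at most $\Lambda$. At a vertex, the coordinates up to and including the first zero height are continuous, and the later ones have weight zero in Claim 4. So $\varphi$ is continuous, and hence $\Lambda$-Lipschitz.

*Step 4: proof of (6).* Let $x\ne x'$ have equal depth, with $d_T(x,x')=2\tau$. Let $i$ be the level of the last edge common to their root paths, or 0 if there is none. For $1\le s\le i$, the two points have the same $a_s$ and the same $t_s\ge\tau$. Their root paths do not enter a common $(i+1)$-branch. We may assume

$$\theta:=t_{i+1}(x)\ge t_{i+1}(x').$$

It suffices to find projections of $\varphi(x)$ and $\varphi(x')$ at distance $\delta\ge\tau/(16\sqrt k)$.

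First suppose $\theta>\tau/(8R)$, so that $i<m$. Let $p,p'$ be the projections to $F_{i+1}$, and put $r=H\theta/\sqrt k$. By (2) and (7), Claim 5 applies. If $\delta\le r/4$, then $|\Phi_p(p')|\le r/2$. It follows that $h_{i+1}(x')>0$ and

$$|\alpha_{i+1}(x)-\alpha_{i+1}(x')|\le\frac r{2h_{i+1}(x)}\le\frac12 .$$

This is impossible for different branches. Thus $\delta>r/4>3\tau/(32\sqrt k)$.

Now suppose $\theta\le\tau/(8R)$. After they separate, both root paths remain in the same core for a length $\tau-\theta$. By Claim 8, one of the first $j_i$ coordinates of $\Psi$ differs between $x$ and $x'$ by at least

$$(\tau-\theta)-3R\theta\ge\tau/2. \tag{8}$$

If $i=0$, this forces $j_0=1$, and projection to $F_0$ gives $\delta\ge\tau/2$.

If $i\ge1$, let $p,p'$ be the projections to $F_i$, and put $r=Ht_i/\sqrt k$. If $\delta>r/4$ we are done, because $t_i\ge\tau$. Otherwise $|\Phi_p(p')|\le2\delta\le r/2$. Then $\xi_0$, if present, differs by at most $2\delta$. For $1\le s\le i$, the definition of the chart, Claim 5(a) and (7) give

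$$|\xi_s-\xi_s'|=Ht_s|\alpha_s-\alpha_s'|\le h_s|\alpha_s-\alpha_s'|\le2\delta,$$

$$|\eta_s-\eta_s'|=|h_s-h_s'|\le\frac{4\delta\,h_s}{\sigma_{j_{s-1}+1}(p)}\le8\sqrt k\,\delta .$$

Comparison with (8) yields $\delta\ge\tau/(16\sqrt k)$. This proves (6).

*Step 5: adding the depth.* Let $G=(\Lambda t,\varphi)$, with values in the $\ell_2$ product $\mathbb R\times X$. It is $\sqrt2\Lambda$-Lipschitz. Let $x,x'$ have depths $t\ge t'$. Applying (6) to $x'$ and the ancestor of $x$ at depth $t'$ gives

$$d_T(x,x')\le(t-t')+32\sqrt N\big(\Lambda(t-t')+\operatorname{dist}(\varphi(x),\varphi(x'))\big)\le33\sqrt{2N}\operatorname{dist}(G(x),G(x')).$$

So $G$ has distortion at most $66\sqrt N\Lambda=1980RN\le3960Nn^{1/\nu}$.

Finally, send $(s,y)\in\mathbb R\times X$ to $(L+s,\,y/L)\in C(X)$, where $y/L$ denotes a dilation. By (1), the distances on any finite set converge to the product distances as $L\to\infty$. A large $L$ completes the proof. $\square$

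## Appendix E. Hilbert distortion of a metric cone

When $c_2$ is finite, the infimum defining it is attained. Indeed, normalize a minimizing sequence of embeddings to be 1-Lipschitz and to vanish at a base point. Their Gram kernels then have a pointwise convergent subnet.

**Proof of Theorem 3(a).** We may assume that $K=\max\{\sqrt3,c_2(Z)\}$ is finite. Choose a metric $\rho$ on $Z$, induced by a map into Hilbert space, with $d_Z/K\le\rho\le d_Z$. The Gaussian kernel is positive definite, so there are unit vectors $G(x)$ with $\langle G(x),G(y)\rangle=e^{-\rho(x,y)^2/2}$. Send $(s,x)$ to $sG(x)$. Squared distances become

$$(s-t)^2+2st\,(1-e^{-\rho^2/2}).$$

With $\theta=\min(d_Z,\pi)$, it suffices by (1) to prove

$$K^{-2}(1-\cos\theta)\le1-e^{-\rho^2/2}\le1-\cos\theta .$$

The right inequality is clear for $\theta\ge\pi/2$. Otherwise it follows from $\cos\theta\le e^{-\theta^2/2}$ and $\rho\le\theta$.

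For the left inequality, note that $\rho\ge\theta/K$ and that $K^2(1-e^{-\theta^2/(2K^2)})$ is nondecreasing in $K$. It is therefore enough to show $1-\cos\theta\le3(1-e^{-\theta^2/6})$ on $[0,\pi]$. This follows by integrating

$$\sin\theta=\theta\prod_{l\ge1}\Big(1-\frac{\theta^2}{\pi^2l^2}\Big)\le\theta e^{-\theta^2/6}.$$

The statement about $X_{d,k}$ follows by induction on $k$. $\square$

**Proof of Theorem 3(b).** Choose $p\in(1,2]$ with $3^{1/p-1/2}=K$, and an integer $M$ with $3M/(M+2)>K^2$. Let $Z$ be the space of real $3\times M$ matrices with the norm

$$\|A\|=\big(\mathbb E\|A\gamma\|_p^2\big)^{1/2},$$

where $\gamma$ is a standard Gaussian vector in $\mathbb R^M$. This norm lies between the Frobenius norm and $K$ times the Frobenius norm, so $c_2(Z)\le K$. It is invariant under right multiplication by $O(M)$, and $\|ve_1^\top\|=\|v\|_p$.

Suppose $c_2(C(Z))\le K$. Take an embedding $f$ that sends the apex to 0 and multiplies distances by factors in $[1/K,1]$. Average the bounded function $\langle f(1,B+A),f(1,B)\rangle$ over $B\in Z$ with a translation-invariant mean. The result is a real positive definite function of $A$. It is continuous because $f$ is Lipschitz, and it is at most 1 at the origin. Average it further over $O(M)$.

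Bochner's theorem now gives an $O(M)$-invariant measure $\mu$ on $3\times M$ matrices, of mass at most 1, such that

$$K^{-2}\chi(\|A\|)^2\le\int\big(2-2\cos\langle\Omega,A\rangle\big)\,d\mu(\Omega)\le\chi(\|A\|)^2. \tag{9}$$

Put $q(A)=\int\langle\Omega,A\rangle^2d\mu$. Replace $A$ by $tA$ in (9) and let $t\to0$. Fatou's lemma and the inequality $2-2\cos x\le x^2$ give

$$K^{-2}\|A\|^2\le q(A)\le\|A\|^2 .$$

The mean of $q(ve_1^\top)$ over $v\in\{\pm1\}^3$ is $\sum_{i=1}^3q(e_ie_1^\top)\le3$, whereas $\|v\|_p^2=3K^2$. So for some such $v$, the unit vector $A=ve_1^\top/\|v\|_p$ has $q(A)=K^{-2}$.

The function $\zeta=\langle\Omega,A\rangle$ is the first coordinate of $W=\Omega^\top v/\|v\|_p\in\mathbb R^M$, whose distribution under $\mu$ is rotation invariant. Thus $\int|W|^2d\mu=MK^{-2}$. Since $\mu$ has mass at most 1, Cauchy–Schwarz gives

$$\int\zeta^4d\mu=\frac3{M(M+2)}\int|W|^4d\mu\ge\frac{3M}{(M+2)K^4}. \tag{10}$$

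On the other hand, subtract the left inequality of (9), taken at $tA$, from $t^2q(A)=t^2K^{-2}$. For $0<t\le\pi$ we obtain

$$\int\big(t^2\zeta^2-2+2\cos t\zeta\big)\,d\mu\le K^{-2}\big(t^2-2+2\cos t\big).$$

The integrand is nonnegative. Dividing by $t^4/12$ and applying Fatou's lemma as $t\to0$ gives $\int\zeta^4d\mu\le K^{-2}$. Together with (10), this yields $K^2\ge3M/(M+2)$, contrary to the choice of $M$. $\square$
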